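# On the Optimality of Uniform Sampling in A/B Testing: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns fixed-budget best-arm identification with two Bernoulli arms. Wang, Ariu and Proutiere (2024) proved that an algorithm whose error rate is never worse than that of uniform sampling has exactly the rate of uniform sampling on every instance. We give a direct, self-contained proof of about one page. It adds two change-of-measure inequalities, weighted so that the sampling rule drops out, and then applies Taylor's formula. It needs no notion of stability, no subsequences and no analysis of the optimal static allocation. The same proof covers one-parameter exponential families, for which those authors conjectured that uniform sampling stays optimal.

## 1. Introduction

We consider Fixed-Budget Best-Arm Identification (FB-BAI) with two arms, also called A/B testing. Arm $k\in\{1,2\}$ yields independent Bernoulli rewards with unknown mean $\mu_k$. The set of instances is
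$$\Lambda=\{\boldsymbol\mu\in(0,1)^2:\mu_1\ne\mu_2\}.$$
In each round $t=1,\dots,T$, an algorithm picks an arm $A_t$ in light of its earlier observations and receives a reward $X_t$. It then names an arm $\hat\imath$. Its choices may be randomized and may depend on the budget $T$. Its error probability is
$$p_{\boldsymbol\mu,T}=\mathbb P_{\boldsymbol\mu}\big[\hat\imath\neq\arg\max_k\mu_k\big].$$

The usual baseline is *uniform sampling*, which gives half of the budget to each arm and names the empirical winner. On most instances some other fixed split does better, but that split depends on $\boldsymbol\mu$. This leads to the following question of Qin (2022).

*Question.* Can an adaptive algorithm gain over uniform sampling on some instance while losing on none?

For two Bernoulli arms, Wang, Ariu and Proutiere (2024) showed that it cannot. They introduce a class of *stable* algorithms, and their argument passes through two intermediate theorems, three propositions and ten lemmas. We know of no other proof.

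**Contributions.**

(a) We prove their theorem at full strength (Theorem 2.2) in two short steps. The first is a trade-off between the error rates on two instances (Theorem 3.1). The second is an explicit choice of one of these instances (Theorem 4.1).

(b) We show that the proof applies unchanged when both arms belong to a common one-parameter exponential family (Theorem 5.1).

## 2. Preliminaries and Main Result

We recall the error rate of uniform sampling and then state the theorem.

### 2.1 Performance of Uniform Sampling

Let
$$d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\qquad V(p)=p(1-p)$$
be the Bernoulli KL divergence and variance. The function $p\mapsto d(p,q)$ and its derivative vanish at $p=q$, and its second derivative is $1/V(p)>0$. It therefore decreases to the left of $q$ and increases to the right. Taylor's formula gives, for $p,q\in(0,1)$,
$$d(p,q)=\frac{(p-q)^2}{2V(z)}\quad\text{for some $z$ between $p$ and $q$.}\tag{1}$$

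For $\boldsymbol\mu\in\Lambda$, set
$$g(\boldsymbol\mu)=\min_{\lambda}\ \frac{d(\lambda,\mu_1)+d(\lambda,\mu_2)}{2}.\tag{2}$$
By the monotonicity just noted, the minimum is attained between $\mu_1$ and $\mu_2$. It is positive because $\mu_1\ne\mu_2$. Wang et al. (2024) denote this quantity by $g(1/2,\boldsymbol\mu)$.

Under uniform sampling, $T/\log(1/p_{\boldsymbol\mu,T})\to1/g(\boldsymbol\mu)$ (Glynn and Juneja, 2004). This fact explains the next definition and is not used in the proof.

### 2.2 Main Result

**Definition 2.1.** We call an algorithm *better than uniform* when
$$\forall\boldsymbol\mu\in\Lambda,\qquad\limsup_{T\to\infty}\frac{T}{\log(1/p_{\boldsymbol\mu,T})}\le\frac1{g(\boldsymbol\mu)}.$$

**Theorem 2.2** (Wang et al., 2024, Theorem 2.2). *Every better than uniform algorithm satisfies*
$$\forall\boldsymbol\mu\in\Lambda,\qquad\lim_{T\to\infty}\frac{T}{\log(1/p_{\boldsymbol\mu,T})}=\frac1{g(\boldsymbol\mu)}.$$

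Sections 3 and 4 contain the proof.

### 2.3 Notation

Let $N_k$ be the number of pulls of arm $k$, so that $N_1+N_2=T$. Write
$$r_T(\boldsymbol\mu)=\frac1T\log\frac1{p_{\boldsymbol\mu,T}}\in[0,\infty],\qquad R(\boldsymbol\mu)=\limsup_{T\to\infty}r_T(\boldsymbol\mu).$$
Definition 2.1 says that $\liminf_T r_T\ge g$ on $\Lambda$. To prove Theorem 2.2, it remains to show that $R\le g$ on $\Lambda$.

## 3. A Trade-off Between Two Instances

The following bound involves two instances and makes no reference to how the algorithm allocates its budget.

**Theorem 3.1.** *Consider a better than uniform algorithm, and let $\boldsymbol\mu,\boldsymbol\nu\in\Lambda$ satisfy $\mu_1>\mu_2$ and $\nu_1>\nu_2$. For all $a\in(0,1)$ and $c>0$,*
$$R(\boldsymbol\mu)+c\,g(\boldsymbol\nu)\le\max_{k=1,2}\big\{d(a,\mu_k)+c\,d(a,\nu_k)\big\}.\tag{3}$$

*Proof.* We use the standard change-of-measure inequality (Kaufmann et al., 2016; Garivier et al., 2019), whose short proof is recalled afterwards.

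**Lemma 3.2.** *Let $\boldsymbol\mu,\boldsymbol\pi\in\Lambda$ satisfy $\mu_1>\mu_2$ and $\pi_1<\pi_2$. For any algorithm and any $T$ with $p_{\boldsymbol\pi,T}<1$,*
$$(1-p_{\boldsymbol\pi,T})\,r_T(\boldsymbol\mu)\le\sum_{k=1}^2\frac{\mathbb E_{\boldsymbol\pi}[N_k]}{T}\,d(\pi_k,\mu_k)+\frac{\log2}{T}.\tag{4}$$

Fix $\boldsymbol\pi\in\Lambda$ with $\pi_1<\pi_2$. Since $\liminf_T r_T(\boldsymbol\pi)\ge g(\boldsymbol\pi)>0$, we have $p_{\boldsymbol\pi,T}\to0$. For large $T$, add (4) for $\boldsymbol\mu$ to $c$ times (4) for $\boldsymbol\nu$. The weights $\mathbb E_{\boldsymbol\pi}[N_k]/T$ are the same in both inequalities and sum to one. Hence
$$(1-p_{\boldsymbol\pi,T})\big(r_T(\boldsymbol\mu)+c\,r_T(\boldsymbol\nu)\big)\le\max_{k=1,2}\big\{d(\pi_k,\mu_k)+c\,d(\pi_k,\nu_k)\big\}+\frac{(1+c)\log2}{T}.$$
As $T\to\infty$, the limit superior of the left side is at least $R(\boldsymbol\mu)+c\,g(\boldsymbol\nu)$, because $\liminf_T r_T(\boldsymbol\nu)\ge g(\boldsymbol\nu)$. Now let $\boldsymbol\pi\to(a,a)$. The continuity of $d$ gives (3). $\square$

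*Proof of Lemma 3.2.* Let $f_m$ be the density of a reward with mean $m$. The algorithm follows the same rules under both instances, so the likelihood ratio of $(A_1,X_1,\dots,A_T,X_T,\hat\imath)$ is
$$L=\frac{\mathrm d\mathbb P_{\boldsymbol\mu}}{\mathrm d\mathbb P_{\boldsymbol\pi}}=\prod_{t=1}^T\frac{f_{\mu_{A_t}}(X_t)}{f_{\pi_{A_t}}(X_t)}>0.$$
The event $\{\hat\imath=2\}$ has probability $1-p_{\boldsymbol\pi,T}>0$ under $\boldsymbol\pi$. Its probability under $\boldsymbol\mu$, which is $p_{\boldsymbol\mu,T}$, is thus also positive. Let $W=1/p_{\boldsymbol\mu,T}$ on this event and $W=1$ elsewhere. By Jensen's inequality,
$$\mathbb E_{\boldsymbol\pi}[\log W]+\mathbb E_{\boldsymbol\pi}[\log L]\le\log\mathbb E_{\boldsymbol\pi}[WL]=\log\mathbb E_{\boldsymbol\mu}[W]\le\log2.$$
The first term on the left is $(1-p_{\boldsymbol\pi,T})\,T\,r_T(\boldsymbol\mu)$. Conditioning on $A_t$ in each round shows that the second is $-\sum_k\mathbb E_{\boldsymbol\pi}[N_k]\,d(\pi_k,\mu_k)$. Dividing by $T$ gives (4). $\square$

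## 4. Error Rate of Better than Uniform Algorithms

We now choose $\boldsymbol\nu$ and $c$ so that the two entries of the maximum in (3) approach a common level $M$. When $\boldsymbol\nu$ is nearly tied and $M$ is large, the term $c\,g(\boldsymbol\nu)$ on the left is close to $M-g(\boldsymbol\mu)$. This leaves only $g(\boldsymbol\mu)$ for $R(\boldsymbol\mu)$.

**Theorem 4.1.** *Every better than uniform algorithm satisfies $R(\boldsymbol\mu)\le g(\boldsymbol\mu)$ for all $\boldsymbol\mu\in\Lambda$.*

*Proof.* Relabel the arms so that $\mu_1>\mu_2$. Let $a$ attain the minimum in (2), and put $d_k=d(a,\mu_k)$, so that $g(\boldsymbol\mu)=(d_1+d_2)/2$. Fix $M>\max\{d_1,d_2\}$ and let $u_k=\sqrt{M-d_k}$. For small $\varepsilon>0$, apply (3) with
$$\boldsymbol\nu=(a+\varepsilon u_1,\ a-\varepsilon u_2),\qquad c=\frac{2V(a)}{\varepsilon^2}.$$

By (1) and the continuity of $V$, we have $c\,d(a,\nu_k)\to u_k^2=M-d_k$ as $\varepsilon\to0$. So the right side of (3) tends to $M$.

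For the left side, let $\lambda\in[\nu_2,\nu_1]$ attain the minimum defining $g(\boldsymbol\nu)$, and let $V_\varepsilon$ be the maximum of $V$ on $[\nu_2,\nu_1]$. Again by (1),
$$c\,g(\boldsymbol\nu)\ \ge\ c\,\frac{(\lambda-\nu_1)^2+(\lambda-\nu_2)^2}{4V_\varepsilon}\ \ge\ c\,\frac{(\nu_1-\nu_2)^2}{8V_\varepsilon}\ =\ \frac{V(a)}{V_\varepsilon}\cdot\frac{(u_1+u_2)^2}{4}.$$

Let $\varepsilon\to0$, so that $V_\varepsilon\to V(a)$. Since $M=g(\boldsymbol\mu)+(u_1^2+u_2^2)/2$, inequality (3) yields
$$R(\boldsymbol\mu)\ \le\ M-\frac{(u_1+u_2)^2}{4}\ =\ g(\boldsymbol\mu)+\frac{(u_1-u_2)^2}{4}.$$
Finally, $u_1-u_2=(d_2-d_1)/(u_1+u_2)$ tends to $0$ as $M\to\infty$. $\square$

Together with Definition 2.1, Theorem 4.1 shows that $r_T(\boldsymbol\mu)\to g(\boldsymbol\mu)$ for every $\boldsymbol\mu\in\Lambda$. This proves Theorem 2.2.

## 5. Exponential Family Rewards

In their conclusion, Wang et al. (2024) conjecture that the optimality of uniform sampling extends to one-parameter exponential families. The proof above confirms this, in the sense of Theorem 2.2.

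Suppose that the rewards of both arms have densities of the form $\exp(\theta x-\phi(\theta))$ with respect to one fixed measure on $\mathbb R$. Here $\theta$ ranges over an open interval $\Theta$ on which $\phi$ is finite and $\phi''>0$. The mean $\phi'(\theta)$ then ranges over an open interval $I$. Let $\Lambda=\{\boldsymbol\mu\in I^2:\mu_1\ne\mu_2\}$, let $d(p,q)$ be the KL divergence between the members with means $p$ and $q$, and define $g$ by (2) with $\lambda\in I$. This $g$ is again the error rate of uniform sampling (Glynn and Juneja, 2004; Degenne, 2023, Theorem 1).

**Theorem 5.1.** *Theorem 2.2 holds for every such family.*

*Proof.* Let $\theta(\cdot)$ be the inverse of $\phi'$. Set $V(p)=\phi''(\theta(p))$, which is positive and continuous on $I$. The divergence
$$d(p,q)=\big(\theta(p)-\theta(q)\big)p-\phi(\theta(p))+\phi(\theta(q))$$
is continuous on $I^2$, with $\partial_p d(p,q)=\theta(p)-\theta(q)$ and $\partial_p^2d(p,q)=1/V(p)$. So (1) and the statements following (2) remain valid. Likelihood ratios within the family are positive, and their logarithms are affine in $x$, hence integrable. Sections 3 and 4 use nothing else about the rewards, so they apply with $I$ in place of $(0,1)$. $\square$

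## 6. Related Work and Discussion

We first compare the two proofs, and then turn to work on FB-BAI in general and on the two-armed case.

### 6.1 The Proof of Wang et al. (2024)

The original proof shows that a better than uniform algorithm is stable, meaning that its expected allocation approaches $1/2$ along suitable sequences of nearly tied instances. It argues by contradiction and extracts a limiting allocation $x\ne1/2$ along nested subsequences. It must then construct an instance on which $x$ does worse than $1/2$ (their Lemma 3.5).

That construction carries most of the work. It uses closed forms and strict concavity of the static error rates, a two-case study of the optimal allocation in natural parameters, an asymmetry inequality specific to Bernoulli rewards, and a reflection argument (their Propositions 3.6–3.8 and Appendices A–C). A further theorem converts stability into a bound on the error rate.

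Two ideas in the present proof are theirs. One is to change measure towards the tie $(a,a)$, where $a$ is the minimizer in (2). The other is to invoke the hypothesis on an auxiliary instance. In one case of their Proposition 3.6, they also place that instance near the tie and use Taylor's formula.

The new step is to add the inequalities for the target and auxiliary instances, balanced so that the allocation cancels. The allocation then never has to be determined, and none of the intermediate results above is needed. Stable algorithms also serve Wang et al. in answering a second question of Qin (2022), which this note does not address.

### 6.2 Fixed-Budget Best-Arm Identification

Playing one allocation against several alternative instances is the principle behind the lower bounds of Carpentier and Locatelli (2016), Komiyama et al. (2022) and Degenne (2023, Theorem 3). Theorem 3.1 is a weighted-sum form of this principle. It keeps a limit superior on the target instance, which is what gives the existence of the limit in Theorem 2.2. The proof of Lemma 3.2 is the usual argument for the Donsker–Varadhan inequality.

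Quadratic approximation of the divergence for small gaps is also a familiar tool. Kato et al. (2022) study the small-gap regime with two arms. Goldberger (2026) uses the approximation to show that, with at least three arms from an exponential family, no algorithm matches the best static allocation on all instances.

The restriction to two arms matters. With three or more Gaussian arms of equal variance, Imbens, Qin and Wager (2025) give elimination designs that strictly beat uniform sampling on every instance.

### 6.3 A/B Testing

Kaufmann et al. (2016) showed that, with two arms, no consistent algorithm exceeds the error rate of the best static allocation. Degenne (2023) proved that no single algorithm attains this rate on all Bernoulli instances. For Gaussian arms with known variances, sampling in proportion to the standard deviations does attain it (Kaufmann et al., 2016). When the two variances differ, that rule beats uniform sampling everywhere, so the assumption of a common family in Theorem 5.1 cannot simply be dropped.

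## 7. Conclusion

The theorem of Wang, Ariu and Proutiere follows from a weighted sum of two change-of-measure inequalities and a second-order expansion of the divergence. The property that drives the proof is that two arms from one family have nearly equal variances when their means are close. For this reason, the argument covers every one-parameter exponential family.

## References

Carpentier, A. and Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.

Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*. arXiv:2303.09468.

Garivier, A., Ménard, P. and Stoltz, G. (2019). Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2).

Glynn, P. and Juneja, S. (2004). A large deviations perspective on ordinal optimization. *Winter Simulation Conference*.

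Goldberger, M. (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

Imbens, G., Qin, C. and Wager, S. (2025). Admissibility of completely randomized trials: A large-deviation approach. arXiv:2506.05329.

Kato, M., Ariu, K., Imaizumi, M., Nomura, M. and Qin, C. (2022). Optimal best arm identification in two-armed bandits with a fixed budget under a small gap. arXiv:2201.04469.

Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17.

Komiyama, J., Tsuchiya, T. and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.

Qin, C. (2022). Open problem: Optimal best arm identification with fixed-budget. *COLT*.

Wang, P.-A., Ariu, K. and Proutiere, A. (2024). On universally optimal algorithms for A/B testing. *ICML*, PMLR 235:50065–50091. arXiv:2308.12000.
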